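# Almost-Linear Time Bounds for Optimal Transition Coupling of Stationary Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal transition coupling (OTC) problem compares two stationary Markov chains by the least long-run cost at which they can be run together. It is an average-reward control problem whose actions are transport plans. Existing algorithms have nearly linear cost per iteration, but no comparable bound on their total cost is known. Discounting does not supply one, since the horizon must grow polynomially with the number of states even when both chains mix in four steps. It has therefore been open whether OTC can be approximated in almost-linear time. For chains with $m_P$ and $m_Q$ transitions and mixing time at most $\tau$, we find an $\epsilon$-optimal coupling in time almost linear in $m_Pm_Q\kappa\tau/\epsilon$. The imbalance $\kappa$ equals one if either chain is a simple random walk on an undirected graph, and never exceeds the square root of the number of states. Under the Strong Exponential Time Hypothesis, the exponent of $m_Pm_Q$ cannot be improved.

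## 1 Introduction

Transport distances between Markov chains differ in how they weigh time. Some look at a finite or discounted horizon. These include bisimulation metrics [FPP04], discounted bicausal transport [Mou21] and Weisfeiler–Lehman distances [CLM+22, BWW24]. The optimal transition coupling problem of O'Connor, McGoff and Nobel [OMN22] instead looks at stationary behavior. It has been used to compare hidden Markov models and to align networks through their random walks [OMN22, YOMN25].

For ordinary optimal transport, an additive approximation can be found in time nearly linear in the number of entries of the transport plan [AWR17]. A transition coupling of two $d$-state chains has $d^4$ entries. The entropic policy iteration of [OMN22] takes $\widetilde O(d^4)$ time per iteration, but its analysis leaves open whether the whole problem can be solved in about that time. This is the question we study.

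For a discount factor $\gamma$, algorithms with running time

$$
\widetilde O(d^4)\cdot \mathrm{poly}(H_\gamma,1/\epsilon),\qquad H_\gamma=\frac1{1-\gamma}, \tag{1}
$$

are available; see [CJN+24] and its references. The discounted cost converges to the OTC cost as $\gamma\to1$ [BWW24], so one might hope to take $H_\gamma$ comparable to the mixing time of the two chains. This fails because a coupling of rapidly mixing chains can mix slowly. In Section 2.2 the chains mix in four steps, yet $H_\gamma$ must be at least of order $\sqrt d$.

### 1.1 Contributions

Our approach rests on the fact that a long horizon matters only on a small set of states. The independent coupling is always available, and it quickly spreads the pair of chains over all states. Consequently, the relative value function that we compute has a small mean under the product of the stationary laws, although its maximum can be large. We charge the running time to this mean.

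- We give a deterministic algorithm whose running time is almost linear in $m_Pm_Q\kappa\tau/\epsilon$ (Theorem 3.3). It needs no mixing or irreducibility assumption on the optimal coupling or on intermediate ones.
- For two $d$-state chains, the time is almost linear in $d^4\tau/\epsilon$ if one of them has stationary probabilities $\Omega(1/d)$. Without that condition it is almost linear in $d^{4.5}\tau/\epsilon$ (Corollary 3.4).
- We bound the error of discounting and the sensitivity of OTC to the transition matrices, using only $d$ and $\tau$ (Corollary 4.1).
- Under the Strong Exponential Time Hypothesis, no algorithm has a smaller exponent of $m_Pm_Q$, even if it only estimates the optimal cost (Theorem 4.2).

### 1.2 Related Work

The closest work is [OMN22], which introduced OTC and reduced it to an average-cost Markov decision process (MDP). We compare running times with it and with discounted methods in Section 4.3. General guarantees for average-reward value iteration [LR25, ZC25] scale with the size of a relative value function, which here can be polynomial in $d$ at constant mixing time.

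We certify our output by placing the average reward between the smallest and largest Bellman residuals. This technique goes back to [Odo69], and a version with inexact policy improvement appears in [MMS23]. Raising one value at a time against a guessed average reward is the lifting method for mean-payoff games [BCD+11]. Updating only the predecessors of a changed state is familiar from prioritized sweeping [MA93], and degree-weighted accounting from local PageRank algorithms [ACL06]. Our new ingredient is a stopping rule based on the mean of the lifted function, together with the construction of a good coupling when the rule is met. The implementation uses incremental minimum-cost flow [CKL+24].

That rapid mixing need not give a fast Markovian coupling was shown in [KR01]. Our lower bound uses the sum-check protocol [LFKN92], following the use of proof systems for fine-grained hardness of approximation in [ARW17, CGL+19].

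## 2 Model and Preliminaries

### 2.1 Average Reward Formulation

Let $P$ and $Q$ be irreducible, aperiodic transition matrices on finite sets $\mathcal X$ and $\mathcal Y$, with stationary laws $p$ and $q$. They have $m_P$ and $m_Q$ nonzero entries. Put $\mathcal S=\mathcal X\times\mathcal Y$ and $d=\min\{|\mathcal X|,|\mathcal Y|\}$, and let $c:\mathcal S\to[0,1]$ be a cost. For a measure $\nu$ and a function $h$, write $\nu h=\sum_s\nu(s)h(s)$.

For $s=(x,y)$, let $\Pi_s$ be the set of probability laws on $\mathcal S$ with marginals $P(x,\cdot)$ and $Q(y,\cdot)$. A *transition coupling* is a matrix $R$ with $R(s,\cdot)\in\Pi_s$ for every $s$. One example is the independent coupling $R_0=P\otimes Q$, whose stationary law is $\mu=p\otimes q$. The OTC cost is

$$
C^*=\min\{\lambda c:\ R\text{ is a transition coupling and }\lambda\text{ is a stationary law of }R\}.
$$

Every such $\lambda$ has marginals $p$ and $q$, since its marginals are stationary for $P$ and $Q$.

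We work with the reward $r=1-c$ and the optimal average reward $J^*=1-C^*$. The Bellman operator is

$$
(\mathsf Th)(s)=r(s)+\max_{\pi\in\Pi_s}\pi h .
$$

Evaluating it at one state is an ordinary transport problem. Running times count arithmetic operations, including rounding of polynomially bounded numbers.

### 2.2 Relationship to the Discounted Problem

The normalized discounted cost is

$$
C_\gamma(s)=\min_R\,(1-\gamma)\sum_{t\ge0}\gamma^t(R^tc)(s).
$$

The next result shows why (1) does not give an almost-linear algorithm for OTC. All proofs are in the appendix.

**Proposition 2.1.** *For every prime $k\ge11$, there are two chains on $d=k^2$ common states, with uniform stationary laws and mixing times at most $4$, such that for $c(x,y)=\mathbf 1\{x\ne y\}$,*

$$
C^*\ge\frac12,\qquad C_\gamma(x,x)\le\frac{H_\gamma}{\sqrt d}\quad\text{for all }x\text{ and }\gamma .
$$

Thus the discounted distance, minimized over couplings of the initial laws, is wrong by at least $1/4$ whenever $H_\gamma\le\sqrt d/4$.

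## 3 Value Lifting for Optimal Transition Coupling

Our only assumption concerns each chain separately.

**Assumption 3.1.** We are given an integer $\tau\ge1$ such that, for all $x$ and $y$,

$$
\|P^\tau(x,\cdot)-p\|_{\rm TV}\le\tfrac14,\qquad \|Q^\tau(y,\cdot)-q\|_{\rm TV}\le\tfrac14 .
$$

After $j\tau$ steps these distances are at most $2^{-j}$ [LP17, Section 4.5]. The assumption restricts every coupling in the following way.

**Lemma 3.2.** *If $h\ge0$ and $h\le1+Rh$ for some transition coupling $R$, then*

$$
\|h\|_\infty\le8d\,\mu h+6\tau .
$$

The algorithm needs three further definitions.

**Imbalance.** Let $\deg(x)$ be the number of nonzero entries in row $x$ of $P$ plus the number in column $x$. Define $\deg(y)$ from $Q$ in the same way, and set

$$
\kappa_P=\max_x\frac{\deg(x)}{2m_P\,p(x)},\qquad
\kappa_Q=\max_y\frac{\deg(y)}{2m_Q\,q(y)},\qquad
\kappa=\min\{\kappa_P,\kappa_Q,\sqrt d\}.
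$$

Since $\sum_x\deg(x)=2m_P$, and likewise for $Q$, we have $\kappa\ge1$.

**Step sizes.** Let $\zeta=1/(80d|\mathcal X|)$. Compute one row of $P^{\tau\lceil\log_2(1/\zeta)\rceil}$ and add $\zeta$ to each entry. Call the result $\bar p$, and construct $\bar q$ similarly. Then $\bar p\ge p$, $\bar q\ge q$, and each has total mass $1+1/(80d)$. Hence $\bar\mu=\bar p\otimes\bar q$ satisfies

$$
\bar\mu\ge\mu,\qquad \sum_s\bigl(\bar\mu(s)-\mu(s)\bigr)\le\frac1{32d}. \tag{2}
$$

For an accuracy $\epsilon\in(0,1)$, define

$$
\alpha(x)=\frac{\deg(x)}{2m_P\,\bar p(x)},\qquad
\beta(y)=\frac{\deg(y)}{2m_Q\,\bar q(y)},\qquad
e(x,y)=\frac\epsilon8\bigl(\alpha(x)+\beta(y)\bigr).
$$

Thus pairs that are rarely visited but expensive to update receive large steps. Also put

$$
t_0=\tau\lceil\log_2(64d)\rceil .
$$

**Monitors.** A *monitor* for state $s$ with threshold $\theta$ watches a nonnegative function $h$ whose entries only increase. It has two properties:

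- If it *fires*, it supplies $\pi\in\Pi_s$ with $\pi h\ge\theta$.
- As long as it has not fired, $\max_{\pi\in\Pi_s}\pi h\le\theta+\epsilon/4$.

It needs only the entries $h(s')$ with $R_0(s,s')>0$. We construct monitors in Section 6.3.

### 3.1 The Lifting Algorithm

The following procedure tests a guess $g\in[0,1]$ for the average reward.

> **Algorithm 1: Value lifting at level $g$**
>
> 1. Set $h=0$ and $R=R_0$. For every $s$, start a monitor with threshold $\theta(s)=h(s)+e(s)+g-r(s)$.
> 2. While some current monitor has fired:
>    - Let $s$ be its state and $\pi$ its plan. Set $R(s,\cdot)\leftarrow\pi$ and $h(s)\leftarrow h(s)+e(s)$. We call this a *lift* of $s$.
>    - If $\bar\mu h\ge3t_0$, go to Step 4.
>    - Replace the monitor of $s$ by one with the updated threshold $\theta(s)$. Pass the new value $h(s)$ to the monitors of all $s'$ with $R_0(s',s)>0$.
> 3. Return FAIL.
> 4. Compute the entrywise maximum $w=\max_{0\le j\le t_0}(R_0^jh-j)$. At every $s$ where some $j\ge1$ attains the maximum, set $R(s,\cdot)\leftarrow R_0(s,\cdot)$. Return $R$.

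The full algorithm is a bisection. Start with $g_-=0$, $g_+=1$ and $\widehat R=R_0$, and run Algorithm 1 at the midpoint $g$. If it fails, set $g_+=g$. Otherwise set $g_-=g$ and let $\widehat R$ be the returned coupling. Stop when $g_+-g_-\le\epsilon/2$, and output $\widehat R$ and $\widehat C=1-g_-$.

### 3.2 Performance Bounds for Value Lifting

**Theorem 3.3.** *Under Assumption 3.1, the output $\widehat R$ is a transition coupling, and every stationary law $\lambda$ of $\widehat R$ satisfies*

$$
C^*\le\lambda c\le\widehat C\le C^*+\epsilon .
$$

*For every fixed $\xi>0$, the algorithm can be implemented deterministically in time*

$$
O\!\left(\Bigl(\frac{m_Pm_Q\,\kappa\,\tau}{\epsilon}\Bigr)^{1+\xi}\right).
$$

**Interpretation of the bound.** The product $m_Pm_Q$ is the number of entries that a transition coupling can use. The total work is therefore comparable to $\kappa\tau/\epsilon$ passes over those entries. Individual states may be lifted much more often, but their share of the work is small. The marginal constraints on $\widehat R$ hold exactly.

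**Corollary 3.4.** *The running time in Theorem 3.3 is:*

1. *$O((m_Pm_Q\tau/\epsilon)^{1+\xi})$ if either chain is the simple or lazy simple random walk on an undirected or Eulerian directed graph;*
2. *$O((d^4\tau/\epsilon)^{1+\xi})$ for two $d$-state chains, if either has all stationary probabilities $\Omega(1/d)$;*
3. *$O((d^{4.5}\tau/\epsilon)^{1+\xi})$ for any two $d$-state chains.*

*Proof.* In the first case, the stationary law of the walk is proportional to the graph degree, so $\kappa\le2$. In the second, say for $P$, use $m_P\kappa_P\le d/\min_xp(x)$ and $m_Q\le d^2$. In the third, use $\kappa\le\sqrt d$. ∎

## 4 Applications and Optimality

### 4.1 Error Bounds for Discounting and Perturbation

The functions produced by Algorithm 1 make two known limit theorems quantitative: the convergence of discounted distances [BWW24] and the continuity of OTC in the transition matrices [OMN22].

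**Corollary 4.1.** *Suppose Assumption 3.1 holds.*

1. *For every $s$ and $\gamma$, $\ |C_\gamma(s)-C^*|\le30dt_0(1-\gamma)$.*
2. *Let $P',Q'$ be any transition matrices on $\mathcal X,\mathcal Y$, with OTC cost $C'$. Then $|C'-C^*|\le30dt_0\Delta$, where*

$$
\Delta=\max_x\|P(x,\cdot)-P'(x,\cdot)\|_{\rm TV}+\max_y\|Q(y,\cdot)-Q'(y,\cdot)\|_{\rm TV}.
$$

### 4.2 A Matching Conditional Lower Bound

In network comparison, the cost usually depends on vertex labels. Say that $c$ has $\Lambda$ *labels* if each state carries one of $\Lambda$ labels and $c(x,y)$ is read from a given $\Lambda\times\Lambda$ table. The input then has size $O(m_P+m_Q+\Lambda^2)$, so one could hope to estimate $C^*$ in much less than $m_Pm_Q$ time.

**Theorem 4.2.** *Assume the Strong Exponential Time Hypothesis (SETH) for randomized algorithms. There are no constants $\eta,K>0$ for which an algorithm estimates $C^*$ within $\epsilon$, under Assumption 3.1, in time*

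$$
O\!\left((m_Pm_Q)^{1-\eta}\,(\kappa\tau\Lambda/\epsilon)^K\right).
$$

*This holds even for chains with uniform stationary laws and $m_P=m_Q$.*

In the proof, the coupling acts as the prover in an interactive proof. Each chain draws a uniform element of a finite group. The coupling cannot change either marginal, but it can choose the sum of the two elements, and this sum is its message. The cost function performs the verifier's checks.

### 4.3 Comparison with [OMN22, CJN+24]

For two $d$-state chains, the guarantees are as follows.

| Method | Running time | Guarantee for OTC |
|---|---|---|
| Exact policy iteration [OMN22] | $O(d^6)$ per iteration | Exact after finitely many iterations |
| Entropic policy iteration [OMN22] | $\widetilde O(d^4)$ per iteration | No bound on the number of iterations |
| Discounted methods, e.g. [CJN+24] | $\widetilde O(d^4)\,\mathrm{poly}(H_\gamma,1/\epsilon)$ | Can require $H_\gamma=\Omega(\sqrt d)$ at $\tau=4$ |
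| Value lifting, one stationary law $\Omega(1/d)$ | $O((d^4\tau/\epsilon)^{1+\xi})$ in total | $\epsilon$-optimal |
| Value lifting, general case | $O((d^{4.5}\tau/\epsilon)^{1+\xi})$ in total | $\epsilon$-optimal |

The per-iteration bound for entropic policy iteration also depends on the mixing of the coupling being evaluated, whereas ours uses only the two input chains.

The earlier methods are easier to implement, since our monitors use a flow algorithm with large subpolynomial overhead. For chains of bounded degree this overhead disappears: a monitor can solve its constant-size transport problem again after each update.

## 5 Conclusions

We have shown that OTC for rapidly mixing chains can be approximated in almost-linear time whenever one chain has bounded imbalance. This includes simple random walks on undirected graphs with arbitrary degree sequences. Under SETH, the exponent of $m_Pm_Q$ is optimal.

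Two questions remain. When both chains are highly imbalanced, our bound loses a factor of up to $\sqrt d$, and we do not know whether this is necessary. Also, the hard instances in Theorem 4.2 are sparse, so they do not exclude an exponent below $4$ for dense chains.

## References

- [ACL06] R. Andersen, F. Chung, K. Lang. Local graph partitioning using PageRank vectors. FOCS, 2006.
- [ARW17] A. Abboud, A. Rubinstein, R. Williams. Distributed PCP theorems for hardness of approximation in P. FOCS, 2017.
- [AWR17] J. Altschuler, J. Weed, P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. NeurIPS, 2017.
- [BCD+11] L. Brim, J. Chaloupka, L. Doyen, R. Gentilini, J.-F. Raskin. Faster algorithms for mean-payoff games. *Formal Methods in System Design*, 2011.
- [BCK+23] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. FOCS, 2023.
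- [BWW24] T. Brugère, Z. Wan, Y. Wang. Distances for Markov chains, and their differentiation. ALT, 2024.
- [CGL+19] L. Chen, S. Goldwasser, K. Lyu, G. Rothblum, A. Rubinstein. Fine-grained complexity meets IP = PSPACE. SODA, 2019.
- [CJN+24] S. Calo, A. Jonsson, G. Neu, L. Schwartz, J. Segovia-Aguas. Bisimulation metrics are optimal transport distances, and can be computed efficiently. NeurIPS, 2024.
- [CKL+24] L. Chen, R. Kyng, Y. P. Liu, S. Meierhans, M. Probst Gutenberg. Almost-linear time algorithms for incremental graphs: cycle detection, SCCs, s-t shortest path, and minimum-cost flow. STOC, 2024.
- [CLM+22] S. Chen, S. Lim, F. Mémoli, Z. Wan, Y. Wang. Weisfeiler-Lehman meets Gromov-Wasserstein. ICML, 2022.
- [FPP04] N. Ferns, P. Panangaden, D. Precup. Metrics for finite Markov decision processes. UAI, 2004.
- [IPZ01] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *JCSS*, 2001.
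- [KR01] V. S. A. Kumar, H. Ramesh. Coupling vs. conductance for the Jerrum–Sinclair chain. *Random Structures & Algorithms*, 2001.
- [LFKN92] C. Lund, L. Fortnow, H. Karloff, N. Nisan. Algebraic methods for interactive proof systems. *JACM*, 1992.
- [LP17] D. Levin, Y. Peres. *Markov Chains and Mixing Times*, second edition. AMS, 2017.
- [LR25] J. Lee, E. Ryu. Optimal non-asymptotic rates of value iteration for average-reward Markov decision processes. ICLR, 2025.
- [MA93] A. Moore, C. Atkeson. Prioritized sweeping: reinforcement learning with less data and less time. *Machine Learning*, 1993.
- [MMS23] Y. Murthy, M. Moharrami, R. Srikant. Performance bounds for policy-based average reward reinforcement learning algorithms. NeurIPS, 2023.
- [Mou21] V. Moulos. Bicausal optimal transport for Markov chains via dynamic programming. ISIT, 2021.
- [Odo69] A. Odoni. On finding the maximal gain for Markov decision processes. *Operations Research*, 1969.
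- [OMN22] K. O'Connor, K. McGoff, A. Nobel. Optimal transport for stationary Markov chains via policy iteration. *JMLR*, 2022.
- [Wil05] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 2005.
- [YOMN25] B. Yi, K. O'Connor, K. McGoff, A. Nobel. Alignment and comparison of directed networks via transition couplings of random walks. *JRSS Series B*, 2025.
- [ZC25] M. Zurek, Y. Chen. Faster fixed-point methods for multichain MDPs. 2025.

## 6 Appendix

### 6.1 Proof of Proposition 2.1

Both chains move on $\mathbb F_k^2$ by adding $(z,z^2)$. Under $P$, the element $z$ is uniform on $\mathbb F_k$. Under $Q$, it is uniform on $\mathbb F_k\setminus\{0\}$.

The sum of a nontrivial character over the points $(z,z^2)$ is zero or a quadratic Gauss sum, so its modulus is at most $\sqrt k$. All nontrivial Fourier coefficients of either step law therefore have modulus at most

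$$
\frac{\sqrt k+1}{k-1}=\frac1{\sqrt k-1}<1 .
$$

Both chains are thus irreducible and aperiodic, with uniform stationary law. By Cauchy–Schwarz and Parseval, their distance to uniform after four steps is at most $k/(2(\sqrt k-1)^4)$. This is at most $1/4$ for $k\ge11$.

Let $x\ne y$ and write $y-x=(a,b)$. A common successor requires $z-z'=a$ and $z^2-z'^2=b$. There is no solution if $a=0$, and exactly one otherwise. Every coupling therefore enters the diagonal from $(x,y)$ with probability at most $1/k$.

From the diagonal, every coupling leaves with probability at least $1/k$, since $Q$ cannot match the step $z=0$. If a stationary law gives mass $D$ to the diagonal, balancing the two flows gives $D/k\le(1-D)/k$. Hence $C^*\ge1/2$.

Finally, the two step laws have total variation distance $1/k$. Under a maximal coupling started on the diagonal, the chains differ at time $t$ with probability at most $t/k$. Thus $C_\gamma(x,x)\le(1-\gamma)\sum_t\gamma^tt/k\le H_\gamma/k$. ∎

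### 6.2 Proof of Lemma 3.2

By symmetry, assume $d=|\mathcal Y|$. Let $H=\|h\|_\infty=h(s_0)$ and $\nu=R^{3\tau}(s_0,\cdot)$. Iterating $h\le1+Rh$ gives $H-3\tau\le\nu h$.

The marginals $\nu_X$ and $\nu_Y$ are rows of $P^{3\tau}$ and $Q^{3\tau}$. They are therefore within $1/8$ of $p$ and $q$ in total variation. Define

$$
\nu'(x,y)=\nu(x,y)\,\min\Bigl\{1,\frac{p(x)}{\nu_X(x)}\Bigr\}\,\mathbf 1\Bigl\{q(y)\ge\frac1{4d}\Bigr\},
$$

with $\nu'(x,y)=0$ when $\nu_X(x)=0$. The minimum removes mass at most $1/8$. The indicator removes at most $1/4+1/8$. Hence $\nu-\nu'$ is nonnegative and has mass at most $1/2$.

Wherever $\nu'$ is positive, $\nu'(x,y)\le p(x)\le4d\,p(x)q(y)$. It follows that

$$
H-3\tau\le\nu'h+(\nu-\nu')h\le4d\,\mu h+H/2,
$$

which rearranges to the claim. ∎

### 6.3 Proof of Theorem 3.3

We first prove that both outcomes of Algorithm 1 are correct. We then bound the number of lifts and implement the monitors.

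For every transition coupling $R$, stationary law $\lambda$ of $R$, and function $v$,

$$
\lambda r=\lambda(r+Rv-v). \tag{3}
$$

**Lemma 6.1.** *Initially and after every lift,*

$$
h(s)\le r(s)-g+(Rh)(s)\qquad\text{whenever }h(s)>0. \tag{4}
$$

*Consequently $\|h\|_\infty\le8d\,\bar\mu h+6\tau$. In particular, $\|h\|_\infty\le30dt_0$ as long as $\bar\mu h<3t_0$.*

*Proof.* When $s$ is lifted, its new value is $\theta-g+r(s)$, where $\theta$ is the threshold of the monitor that fired. The stored plan satisfied $\pi h\ge\theta$ when it fired, and $h$ only increases. So (4) holds at $s$ from this lift until the next lift of $s$.

Since $r-g\le1$ and $h\ge0$, inequality (4) implies $h\le1+Rh$ at every state. Now apply Lemma 3.2 and $\mu\le\bar\mu$. ∎

Each lift raises $\bar\mu h$ by at least $\min_s\bar\mu(s)e(s)>0$, so Algorithm 1 terminates.

**Lemma 6.2.** *If Algorithm 1 fails, then $\mathsf Th-h\le g+e+\epsilon/4$ and $J^*\le g+\epsilon/2$.*

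*Proof.* No current monitor has fired. The first inequality is the monitor guarantee with the threshold substituted.

Let $\lambda$ be a stationary law of any transition coupling. Its marginals are $p\le\bar p$ and $q\le\bar q$, and $\bar p\alpha=\bar q\beta=1$. Hence

$$
\lambda e=\frac\epsilon8(p\alpha+q\beta)\le\frac\epsilon4 .
$$

By (3), $\lambda r\le\lambda(\mathsf Th-h)\le g+\epsilon/2$. ∎

The next lemma justifies the stopping rule. Once the mean of $h$ is large, running the independent coupling for $t_0$ steps gains more in $h$ than it can lose in reward.

**Lemma 6.3.** *If Algorithm 1 returns a coupling $R$, then $0\le w\le\|h\|_\infty$ and $r+Rw-w\ge g$. Hence every stationary law $\lambda$ of $R$ satisfies $\lambda r\ge g$.*

*Proof.* Put $H=\|h\|_\infty$. The definition of $w$ gives $0\le h\le w\le H$.

After $t_0$ steps, each chain is within $1/(64d)$ of stationarity. Every row of $R_0^{t_0}$ is therefore within $1/(32d)$ of $\mu$. By (2), Lemma 6.1 and $\bar\mu h\ge3t_0$,

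$$
R_0^{t_0}h\ \ge\ \mu h-\frac H{32d}\ \ge\ \bar\mu h-\frac H{16d}\ \ge\ \frac{\bar\mu h}2-\frac{3\tau}8\ \ge\ t_0 . \tag{5}
$$

Fix $s$, and suppose first that some $j\ge1$ attains the maximum defining $w(s)$. The returned row is then $R_0(s,\cdot)$. Since $r(s)-g\ge-1$,

$$
w(s)=\Bigl(R_0\bigl(R_0^{j-1}h-(j-1)\bigr)\Bigr)(s)-1\le(R_0w)(s)-1\le r(s)-g+(R_0w)(s).
$$

Otherwise $j=0$ is the only maximizer. By (5),

$$
w(s)=h(s)>(R_0^{t_0}h)(s)-t_0\ge0 .
$$

Step 4 leaves this row unchanged, so (4) and $h\le w$ give $w(s)\le r(s)-g+(Rw)(s)$.

Thus $r+Rw-w\ge g$ everywhere, and the last claim follows from (3). ∎

**Lemma 6.4.** *Let $n(x,y)$ be the number of lifts of $(x,y)$ in one run of Algorithm 1. Then*

$$
\sum_{x,y}n(x,y)\deg(x)\deg(y)\le\frac{164\,m_Pm_Q\,\kappa\,t_0}{\epsilon}.
$$

*Proof.* Assume there is at least one lift. The last lift contributes at most $4m_Pm_Q$. Let $h$ be the function just before it, so that $\bar\mu h<3t_0$ and $\|h\|_\infty\le30dt_0$. At that point state $s$ has been lifted $h(s)/e(s)$ times. These lifts contribute

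$$
\sum_{x,y}\frac{h(x,y)}{e(x,y)}\deg(x)\deg(y)=\frac{32m_Pm_Q}\epsilon\,S,
\qquad S=\bar\mu\Bigl(h\,\frac{\alpha\beta}{\alpha+\beta}\Bigr).
$$

We bound $S$ in two ways. First, $\alpha\beta/(\alpha+\beta)\le\min\{\alpha,\beta\}\le\min\{\kappa_P,\kappa_Q\}$, so $S\le3t_0\min\{\kappa_P,\kappa_Q\}$.

Second, $\alpha\beta/(\alpha+\beta)\le\sqrt{\alpha\beta}/2$ and $\bar\mu(\alpha\beta)=1$. Cauchy–Schwarz gives

$$
S\le\tfrac12\sqrt{\bar\mu(h^2)}\le\tfrac12\sqrt{30dt_0\cdot3t_0}\le5t_0\sqrt d .
$$

Hence $S\le5\kappa t_0$, and the claim follows. ∎

To implement the monitors, we use the following published result.

**Theorem 6.5** (thresholded incremental minimum-cost flow [CKL+24]). *Consider a directed network that undergoes arc insertions and has at most $m$ vertices and arcs in total. Suppose its capacities, costs and a threshold $F$ are integers of magnitude $m^{O(1)}$. A deterministic algorithm with total time $m^{1+o(1)}$ reports the first moment at which a feasible circulation of cost at most $F$ exists.*

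At that moment, such a circulation can be computed deterministically within the same time bound [BCK+23].

Put $Z=m_Pm_Q\kappa\tau/\epsilon$, and assume without loss of generality that $\xi\le1$. Let $\deg^+(s)$ and $\deg^-(s)$ count the nonzero entries in row $s$ and column $s$ of $R_0$.

**Lemma 6.6.** *A monitor for $s$ in Algorithm 1 that receives $U$ updates can be implemented in total time $(\deg^+(s)+U)\,Z^{\xi/2+o(1)}$.*

*Proof.* Monitors only see functions with $\|h\|_\infty\le30dt_0$. Let $s=(x,y)$ and

$$
N=\bigl\lceil4(1+30dt_0\,m_Pm_Q)/\epsilon\bigr\rceil .
$$

Build a network with a source, a sink, a vertex for each successor $x'$ of $x$, and a vertex for each successor $y'$ of $y$. Its arcs are as follows, with those of capacity zero omitted.

| Arc | Capacity | Cost |
|---|---|---|
| source $\to x'$ | $\lfloor NP(x,x')\rfloor$ | $0$ |
| $x'\to y'$ | $N$ | $-\lfloor Nh(x',y')\rfloor$ |
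| $y'\to$ sink | $\lfloor NQ(y,y')\rfloor$ | $0$ |
| sink $\to$ source | $N$ | $0$ |

When $h(x',y')$ increases, insert a two-arc path from $x'$ to $y'$ through an unused vertex, with capacity $N$ and the updated total cost. The monitor fires when a circulation of cost at most $F=-\lceil N^2\theta\rceil$ exists.

Suppose it fires. Let $\pi'(x',y')$ be the total flow from $x'$ to $y'$, divided by $N$. Its marginals are at most $P(x,\cdot)$ and $Q(y,\cdot)$. Since $h$ only increases, $\pi'h\ge\theta$. The two leftover marginals have equal mass. If this mass is positive, add their product divided by it to $\pi'$. The result is a plan $\pi\in\Pi_s$, and $\pi h\ge\theta$ because $h\ge0$.

Conversely, suppose some $\pi\in\Pi_s$ has $\pi h>\theta+\epsilon/4$. Send $\lfloor N\pi(x',y')\rfloor$ units along the newest route from $x'$ to $y'$. This defines a feasible circulation, since a sum of floors is at most the floor of the sum. Using $\lfloor a\rfloor\lfloor b\rfloor\ge ab-a-b$ for $a,b\ge0$, the negative of its cost is at least

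$$
N^2\pi h-N-N\deg^+(s)\|h\|_\infty\ge N^2\theta .
$$

Its cost is an integer and hence is at most $F$, so the monitor has fired. Both monitor properties follow.

For the running time, let $\ell=\max\{\deg^+(s),\lceil Z^{\xi/2}\rceil\}$. Reserve $\ell$ unused vertices, pad the network with $\ell$ isolated arcs, and rebuild it after every $\ell$ updates. Each network has size $\Theta(\ell)$. Since $\alpha\le80d|\mathcal X|$ and $\beta\le80d|\mathcal Y|$, all the integers involved have magnitude $Z^{O(1)}=\ell^{O(1/\xi)}$. For fixed $\xi$, Theorem 6.5 therefore applies. The total time is $(1+U/\ell)\ell^{1+o(1)}$, which is within the stated bound. ∎

**Proof of Theorem 3.3.** By Lemmas 6.2 and 6.3, the bisection maintains two properties: $J^*\le g_++\epsilon/2$, and every stationary law $\lambda$ of $\widehat R$ has $\lambda r\ge g_-$. At termination,

$$
g_-\le\lambda r\le J^*\le g_-+\epsilon .
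$$

Subtracting from one gives the accuracy claim.

In one run of Algorithm 1, state $s$ uses at most $1+n(s)$ monitors, and each lift of $s$ sends at most $\deg^-(s)$ updates. Moreover,

$$
\sum_s\deg^+(s)=m_Pm_Q,\qquad \deg^+(x,y)+\deg^-(x,y)\le\deg(x)\deg(y).
$$

By Lemmas 6.4 and 6.6, all monitors together take time

$$
Z^{\xi/2+o(1)}\Bigl(m_Pm_Q+\sum_{x,y}n(x,y)\deg(x)\deg(y)\Bigr)\le Z^{1+\xi/2+o(1)}.
$$

Fired monitors are kept in a queue, and $\bar\mu h$ is updated in constant time per lift. Step 4 takes $O(t_0m_Pm_Q)$ time. Computing $\bar p$ and $\bar q$ takes $O((m_P+m_Q)\tau\log(2Z))$ time. There are $\lceil\log_2(2/\epsilon)\rceil$ runs, so the total is $O(Z^{1+\xi})$. ∎

### 6.4 Proofs from Section 4

#### 6.4.1 Proof of Corollary 4.1

Put $H_0=30dt_0$. We first find $h,w:\mathcal S\to[0,H_0]$ with

$$
\mathsf Th-h\le J^*\le\mathsf Tw-w. \tag{6}
$$

If $J^*=1$, take $h=0$. Otherwise run Algorithm 1 with $J^*<g\le1$. By Lemma 6.3 it fails, so $0\le h\le H_0$ and $\mathsf Th-h\le g+e+\epsilon/4$. Let $\epsilon\to0$ and $g\downarrow J^*$, and pass to a convergent subsequence.

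If $J^*=0$, take $w=0$. Otherwise run the algorithm with $0\le g<J^*$ and $\epsilon<2(J^*-g)$. By Lemma 6.2 it returns a coupling. Lemmas 6.1 and 6.3 give $0\le w\le H_0+\|e\|_\infty$ and $\mathsf Tw-w\ge g$. Let $g\uparrow J^*$ and pass to a convergent subsequence. This proves (6).

For part 1, any $v$ with values in $[0,H_0]$ and any transition coupling $R$ satisfy

$$
\sum_{t\ge0}\gamma^tR^t(v-Rv)=v-(1-\gamma)\sum_{t\ge1}\gamma^{t-1}R^tv\in[-H_0,H_0].
$$

By (6), every $R$ satisfies $r\le J^*+h-Rh$, and some $R$ satisfies $r\ge J^*+w-Rw$. Apply $(1-\gamma)\sum_t\gamma^tR^t$ to these two inequalities.

For part 2, gluing with maximal couplings turns any coupling of $P(x,\cdot)$ and $Q(y,\cdot)$ into a coupling of $P'(x,\cdot)$ and $Q'(y,\cdot)$ within total variation distance $\Delta$. The converse also holds. The two Bellman operators therefore differ by at most $H_0\Delta$ on both $h$ and $w$. Combine (6) with (3) for the perturbed chains. ∎

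#### 6.4.2 Proof of Theorem 4.2

The Orthogonal Vectors problem asks whether two lists of $n$ Boolean vectors contain a pair, one from each list, with disjoint supports. Randomized SETH implies that for every $\eta>0$ there is a constant $D$ such that, in dimension $D\log_2n$, this problem has no bounded-error $O(n^{2-\eta})$-time algorithm [Wil05, IPZ01].

Suppose the algorithm in the theorem exists. We may assume $\eta\le1/2$. Set $\delta=\eta/(4+6K)$ and fix any $D$. We will solve Orthogonal Vectors in time $O(n^{2-\eta})$. Implicit constants may depend on $D$ and $\delta$.

**Step 1: A polynomial.** Put $E=\lceil D/\delta\rceil$. Choose a constant integer $b$ with $b^\delta\ge4E$ and a prime $f\in[2Eb,4Eb]$. Let

$$
\mathbb F=\mathbb F_f,\qquad I=\{0,\dots,b-1\}\subset\mathbb F,\qquad k=\lceil\log_bn\rceil .
$$

Then $f^k=O(n^{1+\delta})$ and $16^k=O(n^{2\delta})$.

Index each list by $I^k$, repeating vectors if necessary. After padding with zeros, split each vector into $E$ blocks in $\Omega=\{0,1\}^{\lceil\delta\log_2n\rceil}$. For $1\le j\le E$, $\omega\in\Omega$ and $u,v\in I^k$, define:

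- $A_{j,\omega}(u)=1$ if block $j$ of vector $u$ in the first list equals $\omega$, and $0$ otherwise;
- $B_{j,\omega}(v)=1$ if block $j$ of vector $v$ in the second list has support disjoint from $\omega$, and $0$ otherwise.

Draw independent uniform weights $\rho(u),\rho'(v)\in\mathbb F$. Multiply $A_{1,\omega}(u)$ by $\rho(u)$ and $B_{1,\omega}(v)$ by $\rho'(v)$. Extend all these functions to polynomials on $\mathbb F^k$ of degree less than $b$ in each variable. Interpolating one variable at a time computes all their values in time $O(n^{1+3\delta})$. Define

$$
G(u,v)=\prod_{j=1}^E\sum_{\omega\in\Omega}A_{j,\omega}(u)B_{j,\omega}(v),\qquad
\Sigma=\sum_{u,v\in I^k}G(u,v).
$$

The polynomial $G$ has degree less than $Eb$ in each variable. On $I^k\times I^k$, it equals $\rho(u)\rho'(v)$ at orthogonal pairs and zero elsewhere.

If there is no orthogonal pair, then $\Sigma=0$. Otherwise $\Sigma$ is a nonzero bilinear form in the weights, so $\Sigma\ne0$ with probability at least $(1-1/f)^2\ge1/2$. It suffices to decide whether $\Sigma=0$.

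**Step 2: The chains.** Let $\mathbb G=\mathbb F^{Eb}$ and $L=2k+1+E|\Omega|=O(n^\delta)$. A state of either chain consists of a phase in $\mathbb Z_L$, a register in $\mathbb F^k$, and a current and a previous *share* in $\mathbb G$. Call the register $u$ for $P$ and $v$ for $Q$, and write $(z_1,\dots,z_{2k})=(u,v)$.

With probability $1/2$, a chain stays where it is. Otherwise it advances to the next phase $t$ and makes these changes:

- The current share becomes the previous share, and a new current share is drawn uniformly.
- If $1\le t\le2k$ and $z_t$ belongs to its register, it redraws $z_t$ uniformly and independently.

Both chains preserve the uniform law and have bounded degrees. Hence $\kappa=O(1)$ and $m_P=m_Q=O(Lf^k)=O(n^{1+2\delta})$.

Conditional on any number of advances that is at least $L$, the register and shares are uniform. The phase is a lazy directed walk on $\mathbb Z_L$, whose Fourier coefficients have moduli $|\cos(\pi j/L)|$. So the chains are irreducible and aperiodic, and Assumption 3.1 holds with $\tau=O(L^2)$.

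**Step 3: The cost.** If the phases differ, set $c=1$. If both equal $t$, let $M$ be the sum of the current shares and $M^-$ the sum of the previous shares. We call them the messages of phases $t$ and $t-1$.

A message of a phase below $2k$ is read as the coefficient list of a univariate polynomial. A message of any other phase is read as a triple, using its first three coordinates. Set $c=0$ if the check for phase $t$ passes, and $c=1$ otherwise:

- For $t=0$, check that $\sum_{i\in I}M(i)=0$.
- For $1\le t<2k$, check that $\sum_{i\in I}M(i)=M^-(z_t)$.
- For $t=2k$, check that $M=(M^-(z_{2k}),1,0)$.
- The remaining phases correspond to the pairs $(j,\omega)$ in lexicographic order. Write $M^-=(a_1,a_2,a_3)$ and $a_3'=a_3+A_{j,\omega}(u)B_{j,\omega}(v)$. If $\omega$ is not last in $\Omega$, check that $M=(a_1,a_2,a_3')$. If it is last, check that $M=(a_1,a_2a_3',0)$.
- For $t=L-1$, also check that the first two entries of $M$ agree.

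From each chain, a check uses only the phase, the two shares and at most one further field element. The cost therefore has $\Lambda=O(L)$ labels.

For $t<2k$, define the *honest* message of phase $t$ to be the polynomial

$$
M_t^*(a)=\sum_{i\in I^{2k-t-1}}G(z_1,\dots,z_t,a,i).
$$

Let $M_{2k}^*=(G(u,v),1,0)$, and define the later honest triples by the recursion in the checks. Unused coordinates are filled with zeros. The recursion accumulates the sums and the product defining $G$, so $M_{L-1}^*=(G(u,v),G(u,v),0)$. Thus honest messages pass every check at phases $t\ge1$. They pass at phase $0$ exactly when $\Sigma=0$.

**Step 4: If $\Sigma=0$, then $C^*=0$.** Let $\mathcal Z$ be the set of pairs with a common phase $t$, an honest current message and, if $t\ge1$, an honest previous message. This set is nonempty and has cost zero.

On $\mathcal Z$, let the chains stay or advance together. When they advance to phase $t$, first redraw $z_t$ if required. Then draw $\sigma\in\mathbb G$ uniformly, and give the chains the shares $\sigma$ and $M_t^*-\sigma$. Each share is uniform conditional on $z_t$, so both marginal transitions are correct.

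Entering phase $t\ge1$ does not change $M^*_{t-1}$, so $\mathcal Z$ is closed. Use the independent coupling outside $\mathcal Z$. The resulting transition coupling has a stationary law supported on $\mathcal Z$, which proves $C^*=0$.

**Step 5: If $\Sigma\ne0$, then $C^*\ge16^{-k}/(2L)$.** Fix any transition coupling. Call a pair *$t$-bad* if it has cost zero, both phases equal $t$, and its current message, read as above, is not honest. A *round* is the interval between consecutive entries of the first chain into phase $0$.

We claim that from a $t$-bad pair with $t\le2k$, the current round reaches a pair of cost one with probability at least $4^{-(2k-t)}$. The proof is by downward induction.

For $t=2k$, the message is $(a_1,1,0)$ with $a_1\ne G(u,v)$. As long as the cost stays zero, the chains advance together and follow the prescribed recursion. They would then reach the message $(a_1,G(u,v),0)$, which fails the last check. So a pair of cost one is reached almost surely.

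For $t<2k$, the distinct polynomials $M$ and $M_t^*$ agree at fewer than $Eb\le f/2$ points. Consider the chain that holds $z_{t+1}$. By its marginal law, with probability at least $1/4$ it advances in the next step and draws a value with $M(z_{t+1})\ne M_t^*(z_{t+1})$. If the other chain stays, the cost is one. If both advance, the honest message of phase $t+1$ would fail the check against $M$. The new pair therefore has cost one or is $(t+1)$-bad. This proves the claim.

Since $\Sigma\ne0$, every round begins at a pair that has cost one or is $0$-bad. Conditional on the past, each round thus contains a pair of cost one with probability at least $16^{-k}$.

Start from a stationary law $\lambda$. In $T$ steps, the expected number of rounds begun is $T/(2L)$, and at most one of them is unfinished. Hence

$$
T\,\lambda c\ge\frac{16^{-k}T}{2L}-1 .
$$

Divide by $T$ and let $T\to\infty$.

**Step 6: Running time.** By Steps 4 and 5, an estimate of $C^*$ within $\epsilon=16^{-k}/(5L)$ decides whether $\Sigma=0$. We have $1/\epsilon=O(n^{3\delta})$, and so $\kappa\tau\Lambda/\epsilon=O(n^{6\delta})$. Constructing the instance and running the assumed algorithm takes time

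$$
O\bigl(n^{1+3\delta}+n^{(2+4\delta)(1-\eta)+6K\delta}\bigr)=O(n^{2-\eta}).
$$

A constant number of repetitions gives bounded error. Since $D$ was arbitrary and $\eta$ does not depend on $D$, this contradicts randomized SETH. ∎
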